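# A Short Proof of a Corrected Confinement Theorem for Symbolic Control of Unknown Euler–Lagrange Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Das, Sawarkar and Jagtap enforce temporal logic tasks on an unknown, fully actuated Euler–Lagrange system by steering a ball with a symbolic controller and holding the system inside the ball with a saturated feedback. We show that their main theorem is false as stated, and we give a short proof of a corrected version. The controller, the form of the torque condition and the conclusion are unchanged, but two hypotheses are amended. First, the speed gain must cover both the motion of the ball and the velocity tracking error, in every direction. Second, the inverse inertia matrix must be diagonally dominant, with the torque limits as weights. The proof checks that the distance to each constraint obeys the same scalar differential inequality. Two counterexamples show that neither amendment can be omitted. The amended speed condition is also necessary if all admissible initial states and ball velocities are to be covered.

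## 1 Introduction

Tasks for autonomous systems often prescribe which regions to visit, in what order, and which to avoid. Symbolic control solves such problems on a finite model of the plant [5], [6], but building that model requires knowledge of the dynamics. Funnel and prescribed performance control need little such knowledge [7], and they tolerate input saturation when a feasibility inequality holds [8], [4].

Das, Sawarkar and Jagtap [1] combine the two methods for Euler–Lagrange (EL) systems. A symbolic controller moves a ball, called the Virtual Confinement Zone (VCZ), and a two-stage saturated feedback makes the plant follow it. Their main theorem [1, Theorem 5.2] asserts that the plant never reaches the boundary of the ball and therefore completes the task.

The proof in [1] has three difficulties. The first is that its position step takes the velocity to equal a reference value, while its velocity step only bounds their difference. The second is that the velocity step estimates one acceleration as though all torques were saturated with the same sign. The third is that both steps assume a nonzero crossing rate at the first contact with a boundary. A different argument removes the third difficulty. The first two make the statement false, so **it cannot be proved at its printed strength**.

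The closest related results are [2, Theorem 3.2] and [3, Theorem 4.1], which concern boxes instead of balls. They include the width of the velocity funnel in the speed condition, as does the earlier paper [4], so that idea is not ours. Both retain the inertia hypothesis and the first-contact argument of [1].

Our tools are standard. The differential inequality is the Grönwall estimate behind control barrier functions [9], which have been linked to funnel control in [10] and to velocity tracking in [11]. Diagonal dominance is a familiar way to handle componentwise saturation (compare [8]). The shrinking of atomic propositions comes from [12], [13].

The contributions are as follows.

1. In Section 4, we transfer the specification from the finite model to the plant by a direct induction.
2. In Section 5, we prove the conclusion of [1] under an amended speed condition and diagonal dominance of the inverse inertia matrix. We show that this speed condition is necessary for a guarantee over all admissible initial states and center velocities. We also give a version that needs no a priori bound on the closed-loop velocity.
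3. In Section 6, we give two counterexamples to the original statement, one for each amendment.

Overall, confinement reduces to two estimates and one scalar lemma. No result of [1] is used in the proofs.

## 2 Preliminaries and Problem Formulation

### 2.1 Notation

For vectors, $|\cdot|$, $\preceq$ and $\prec$ act componentwise, and $\|\cdot\|$ is the Euclidean norm. The closed ball with center $a$ and radius $r$ is $\mathcal B(a,r)$. We write $y^+=\max(y,0)$. Solutions are locally absolutely continuous, and relations involving derivatives hold almost everywhere.

### 2.2 System Definition

The plant is
$$M(x)\ddot x+V(x,\dot x)+G(x)=\tau+d(t),\qquad x\in\mathbb R^n,\quad |\tau|\preceq\bar\tau. \tag{1}$$
Here $M,V,G$ are continuous, $M$ is symmetric positive definite, $d$ is measurable and bounded, and $\bar\tau\succ0$. The controller does not know $M,V,G$ or $d$. With $N=M^{-1}$ and $f=N(d-V-G)$, the dynamics become
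$$\dot x=v,\qquad \dot v=f+N\tau. \tag{2}$$

**Assumption 1.** There is a known vector $F$ with $|f|\preceq F$.

The bounds assumed in [1] give this with $F=V_M^{\max}+\underline m_i\bar d$, in the notation used there.

**Assumption 2.** There is a known $\underline m>0$ such that
$$\sigma N_{ii}\bar\tau_i-\sum_{j\ne i}|N_{ij}|\bar\tau_j\ \ge\ \underline m\,\bar\tau_i,\qquad i=1,\dots,n. \tag{3}$$

The constant $\sigma=\Psi(1)\in(0,1]$ comes from the transformation function $\Psi$ of Appendix A. Under the definition of $\Psi$ in [1], it equals $1$. In place of (3), that paper assumes
$$\underline m\,\bar\tau\preceq N\bar\tau. \tag{4}$$
For $\sigma=1$, conditions (3) and (4) coincide whenever $N$ has no positive off-diagonal entry. This includes every plant with $n=1$ or with diagonal inertia.

### 2.3 Problem Formulation

Given a task $\phi$ in a workspace $X\subseteq\mathbb R^n$, we seek conditions on the known bounds under which the controller of [1] ensures $x\models\phi$. The pendulum of [1] serves as a running example.

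**Example 1.** The data are $n=1$, $N\ge3$, $\bar\tau=2$ and $F=2.5$. The task is to remain in $X=[-0.2,0.2]$, and the speed limit is $0.1$.

## 3 Virtual Confinement Zone

The VCZ is the ball $\mathcal B(\xi(t),\lambda)$, where $\lambda>0$ is fixed and
$$\dot\xi=u,\qquad u(t)\in U=\{u:|u|\preceq\bar u\},\qquad \bar u\succ0. \tag{5}$$
The input $u$ need only be measurable. We write $z=x-\xi$. *Confinement* means that $\|z(t)\|<\lambda$ at all times.

## 4 Symbolic Control for the VCZ System

### 4.1 Modification of Specification

A *specification* is a formula built from sets $A\subseteq\mathbb R^n$ by $\wedge$, $\vee$, $\Box$ (always) and $\mathsf U$ (until). The atom $A$ holds when the trajectory is in $A$. The formula $\alpha\,\mathsf U\,\beta$ holds at time $t$ if $\beta$ holds at some $s\ge t$ and $\alpha$ holds on $[t,s)$. We put $\Diamond\beta=\mathbb R^n\,\mathsf U\,\beta$. Satisfaction refers to time $0$, and the same definitions apply in discrete time.

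This class contains the reach-avoid-stay tasks $\Diamond R\wedge\Box(X\setminus O)$ and their finite sequences, which are the tasks treated in [1].

Let $A_r=\{a:\mathcal B(a,r)\subseteq A\}$, and obtain $\phi_r$ from $\phi$ by replacing every atom $A$ with $A_r$. This shrinks goals and the workspace, and enlarges obstacles.

### 4.2 Controller Synthesis and Refinement

Fix a sampling time $h$ and finitely many cells, each a closed box with vector of side lengths $\eta$. Put $\delta=\|\bar u\|h/2+\|\eta\|$. A symbolic controller, possibly with memory, assigns allowed inputs in $U$ to cells. A *run* is a sequence of cells $c_k$ and allowed inputs $u_k$ such that $c_{k+1}$ meets $c_k+hu_k$.

The controller is *winning* from $c_0$ if:

- along every run from $c_0$, an allowed input always exists and $c_k+hu_k$ is covered by cells;
- every infinite run from $c_0$ satisfies $\phi$, where $A$ counts as true at step $k$ when $c_k$ meets $A_{\lambda+\delta}$.

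The labeling of cells in [1] is stricter, so a controller that wins for that labeling also wins for this one. To drive the center, start from $\xi(0)\in c_0$, select a cell $c_k\ni\xi(kh)$ at each step, and hold an allowed input $u_k$ on $[kh,(k+1)h)$.

**Theorem 4.1.** *Let $\phi$ be a specification.*

*(a) A center driven by a winning controller satisfies $\xi\models\phi_\lambda$.*

*(b) If $\xi\models\phi_\lambda$ and $\|z(t)\|\le\lambda$ for all $t\ge0$, then $x\models\phi$.*

**Proof.** See Appendix C. ∎

## 5 Control for Confinement Within the VCZ

### 5.1 Controller Design

We use the feedback of [1].

**Stage I.** For a gain vector $\bar v\succ0$, let $D=\operatorname{diag}(\bar v)$ and define the reference velocity
$$v_r=-\Psi\!\left(\frac{\|z\|}{\lambda}\right)D\,\frac{z}{\|z\|},\qquad v_r=0\ \text{ if } z=0. \tag{6}$$

**Stage II.** Let $0\prec q\preceq p$ and $\mu=\operatorname{diag}(\mu_i)$ with $\mu_i\ge0$. With $e=v-v_r$, set
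$$\tau_i=-\bar\tau_i\,\Psi\!\left(\frac{e_i}{\rho_i}\right),\qquad \rho_i(t)=(p_i-q_i)\exp(-\mu_it)+q_i. \tag{7}$$
Since $|\Psi|\le1$, the torque limit is always respected. An initial state is *admissible* if $\|z(0)\|<\lambda$ and $|e(0)|\preceq p$.

### 5.2 Feasibility Conditions

As in [1], let $\bar a_r$ be a bound with $|\dot v_r|\preceq\bar a_r$. We require
$$\sigma\,\theta^\top D\theta\ \ge\ (\bar u+p)^\top|\theta|\quad\text{for every unit vector }\theta, \tag{8a}$$
$$\underline m\,\bar\tau\ \succeq\ F+\mu(p-q)+\bar a_r. \tag{8b}$$
If $|v|\preceq\bar w$, Appendix B shows that one may take
$$\bar a_r=\frac{\ell\,\|\bar w+\bar u\|}{\lambda}\,\bar v, \tag{9}$$
where $\ell$ is the Lipschitz constant of $\Psi$.

By the Cauchy–Schwarz inequality, (8a) follows from $\sigma\min_i\bar v_i\ge\|\bar u+p\|$. The two are equivalent when all $\bar v_i$ are equal. For $n=1$ and $\sigma=1$, the condition is $\bar v\ge\bar u+p$.

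The *original statement* [1, Theorem 5.2] assumes Assumption 1, (4), $\bar v\succeq\bar u$ and (8b), together with $|v|\preceq\bar v$ at all times. It claims confinement and $x\models\phi$ from every admissible initial state. The explicit bound used there is $\bar a_r=2.25\,\bar v(\bar v+\bar u)/\lambda$, computed for a function with $\ell=1.35$.

We read three misprints in [1] as its proofs do. The initial condition is $\|z(0)\|<\lambda$, the one-line control law is the composition of (6) and (7), and an enlarged obstacle consists of the points within $\lambda$ of *some* obstacle point.

### 5.3 Main Result

**Theorem 5.1.** *Consider a solution of (2), (5), (6), (7) on $[0,T)$, $T\le\infty$, with an admissible initial state. Suppose that Assumptions 1 and 2 and the bound $|\dot v_r|\preceq\bar a_r$ hold along it, and that (8a) and (8b) are satisfied. Then, for all $t\in[0,T)$, we have $|e(t)|\preceq\rho(t)$ and*
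$$\lambda-\|z(t)\|\ \ge\ (\lambda-\|z(0)\|)\exp(-\kappa_0t)\ >\ 0,\qquad \kappa_0=\frac{\ell\max_i\bar v_i}{\lambda}. \tag{10}$$
*If $T=\infty$ and $\xi\models\phi_\lambda$, in particular if $\xi$ is driven by a winning symbolic controller, then $x\models\phi$.*

**Proof.** See Appendix D. ∎

Under the standing hypothesis $|v|\preceq\bar v$ of [1], formula (9) with $\bar w=\bar v$ supplies $\bar a_r$. The next result derives a velocity bound instead of assuming one.

**Corollary 5.2.** *Put $\bar w=\bar v+p$. Suppose that Assumptions 1 and 2 hold whenever $x\in X$ and $|v|\preceq\bar w$, that (8a) and (8b) hold with (9), and that $\mathcal B(\xi(t),\lambda)\subseteq X$ for all $t\ge0$. If $\|z(0)\|<\lambda$ and $|e(0)|\prec p$, then every maximal closed-loop solution exists for all $t\ge0$, satisfies $|v|\prec\bar w$, and obeys the conclusions of Theorem 5.1.*

**Proof.** See Appendix E. ∎

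No weaker speed condition can cover all admissible initial states and all center velocities in $U$.

**Proposition 5.3.** *Suppose that (8a) fails. For every plant (1) and every $\xi(0)$, there are a constant $u\in U$ and an admissible initial state with the following property. Under any torque with $|\tau|\preceq\bar\tau$, the plant leaves the VCZ, and $|v|\preceq\bar v$ holds until after it has left.*

**Proof.** See Appendix F. ∎

**Example 1 (continued).** The design in [1] has $\bar v=\bar u=0.1$ and $p=1$, so Proposition 5.3 applies to it. Take instead the unit saturation for $\Psi$, so that $\sigma=\ell=1$, and choose
$$\bar v=0.09,\quad \bar u=0.08,\quad p=0.01,\quad q=0.005,\quad \mu=1,\quad \lambda=0.005.$$
Then (8a) holds with equality, (9) gives $\bar a_r=3.24$ for $\bar w=0.1$, and (8b) reads $6\ge5.745$. Suppose that the center stays in $[-0.195,0.195]$ and the pendulum starts at rest at $\xi(0)$. By Corollary 5.2, the pendulum remains in $X$ with speed below $0.1$.

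## 6 Case Studies

Both cases below satisfy every hypothesis of the original statement and violate its conclusion. In both, $\lambda=1$ and $\Psi$ is any smooth transformation function with $\sigma=1$ and $\ell\le1.35$.

### 6.1 A Point Mass That Falls Behind

Let $\ddot x=\tau+d$, with $d=-1$ on $[0,17]$ and $d=0$ afterwards. Thus $\underline m=F=1$, and both (3) and (4) hold. Choose
$$\bar v=\bar u=p=\mu=1,\qquad q=\tfrac12,\qquad \bar\tau=6.$$
The value of $\bar a_r$ in [1] is $4.5$, so (8b) holds with equality. Start from $x(0)=v(0)=\xi(0)=0$.

Take $X=\mathbb R$, $\phi=\Diamond[20,30]$, $h=1$, and cells of length $1/2$ centered at the multiples of $1/2$ in $[0,26]$. Apply $u=1$ on cells centered below $25$, and $u=-1$ on the others. Each step of a run moves one to three cells in the direction of $u$. Every run therefore stays among these cells and reaches one contained in $[22,28]=[20,30]_{\lambda+\delta}$. The controller is winning, and $\xi(t)=t$ on $[0,17]$.

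Since $v_r\le1$ and $\rho\ge1/2$, on this interval
$$\dot v\ \le\ 16.2\,(1-v)^+-1 .$$
The right side is negative for $v\ge16/17$, so $v\le16/17$. Hence $x(17)\le16$ and $|z(17)|\ge1=\lambda$. Confinement fails although both initial errors are zero.

It remains to check that $|v|\le1$ at all times. On $[0,17]$ we have $z\le0$ and so $v_r\ge0$. There, $v\le-1$ would give $\tau=6$ and $\dot v>0$. After time $17$, we have $d=0$ and $v\tau\le0$ whenever $|v|\ge1$.

The same argument covers the function $\tanh^3(1.8s)$ used in [1], with $\tau\ge6\sigma>1$ replacing $\tau=6$.

### 6.2 A Coupled System That No Controller Can Hold

Let $n=2$, $V=0$, $d=0$ and
$$N=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad G=\begin{pmatrix}-4\\4\end{pmatrix},\qquad \bar\tau=\begin{pmatrix}4\\4\end{pmatrix}.$$
Then $F=(4,4)^\top$, and (4) holds with $\underline m=3$. In each coordinate choose
$$\bar v_i=\mu_i=1,\qquad \bar u_i=p_i=\tfrac14,\qquad q_i=\tfrac18.$$
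Both the value in [1] and (9) with $\bar w=\bar v$ give $\bar a_{r,i}<3$, so (8b) holds. The amended condition (8a) holds as well.

Take $\phi=\Box[-2,2]^2$, $h=1$, and the squares of side $1/8$ centered at $k/8$ for $k\in\{-2,\dots,2\}^2$. Let $u_i=0$ if $|k_i|\le1$, and $u_i=-\operatorname{sign}(k_i)/4$ otherwise. Runs stay among these cells, all of which lie in the shrunken workspace. The controller is therefore winning, and $\xi(0)=0$ gives $\xi\equiv0$.

Now consider $x(t)=(t/4,-t/4)^\top$. Its initial state is admissible, and $|v|\preceq\bar v$. Along it, $e_1=-e_2\ge1/4\ge\rho_i$, so (7) gives $\tau=(-4,4)^\top=G$. It is thus a closed-loop solution, and it violates both confinement and $\phi$.

Changing the feedback cannot help. Every torque within the limits gives
$$\ddot x_1-\ddot x_2=\tau_1-\tau_2+8\ \ge\ 0 .$$
Any initial velocity with $v_1>v_2$, however small, therefore produces an unbounded trajectory.

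### 6.3 Comparison and Discussion

The proofs in [1], [2] and [3] argue by contradiction at a first contact time, through chains of one-sided limits of derivatives. They take the limiting crossing rate to be strictly positive. This leaves tangential contact untreated, which matters because their feasibility inequalities allow equality.

Appendix D replaces those chains with two direct estimates of the form $\dot y\ge-\kappa y^+$. They cover equality in (8a) and (8b), the jumps of the symbolic input, and functions such as $\tanh^3$ that never saturate. They also give the explicit distance (10) to the boundary.

The supporting steps are simpler as well. One algebraic identity replaces the differentiation and numerical maximization in [1, Appendix B], and lowers the constant $2.25$ to $1.35$. A short induction replaces the two external refinement theorems invoked in [1, Appendix D].

## 7 Limitations and Future Work

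Theorem 5.1 has stronger hypotheses than the original statement. Section 6 shows that neither original hypothesis can be restored, but only the speed condition is shown to be exact. That exactness concerns a guarantee over all admissible initial states and center velocities, so a particular run may need less.

Assumption 2 excludes some strongly coupled mechanisms, and we do not claim that it is necessary for confinement. Finding a weaker substitute, with a matching torque condition, is left open.

## 8 Conclusion

The VCZ controller of [1] does not guarantee confinement under its original hypotheses. It does so once the speed condition is replaced by (8a) and the inertia hypothesis by (3). Confinement then follows from one scalar differential inequality, and the task follows by induction on the formula.

# Appendix

## A Bounded Transformation Function

A *transformation function* is a nondecreasing, $\ell$-Lipschitz map $\Psi:\mathbb R\to[-1,1]$ with $\Psi(0)=0$ and $\Psi(\pm1)=\pm\sigma$, where $0<\sigma\le1$. It satisfies
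$$s\,\Psi\big(s(1-a)\big)\ \ge\ \sigma-\ell a^+\qquad(a\in\mathbb R,\ s=\pm1). \tag{11}$$
This follows from monotonicity when $a\le0$, and from the Lipschitz bound when $a>0$.

The smooth saturations defined in [1] belong to this class, with $\sigma=1$. One with $\ell\le5/4$ is obtained by convolving $\max(-1,\min(1,5s/4))$ with an even mollifier supported in $[-1/5,1/5]$.

The function $\tanh^3(1.8s)$ also belongs to the class, with $\sigma\approx0.85$ and $\ell=1.35$. Indeed, its derivative is $5.4\,b(1-b)\le1.35$, where $b=\tanh^2(1.8s)$.

## B Bounding the Reference Acceleration

Define $g(r\theta)=\Psi(r)\theta$ for $r\ge0$ and unit vectors $\theta$. Since $0\le\Psi(r)\le\ell r$,
$$\begin{aligned}
\|g(r\theta)-g(r'\theta')\|^2&=(\Psi(r)-\Psi(r'))^2+\Psi(r)\Psi(r')\|\theta-\theta'\|^2\\
&\le\ell^2\big((r-r')^2+rr'\|\theta-\theta'\|^2\big)=\ell^2\|r\theta-r'\theta'\|^2 .
\end{aligned}$$
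Thus $g$ is $\ell$-Lipschitz on $\mathbb R^n$. Hence $v_r=-Dg(z/\lambda)$ is locally absolutely continuous in time, and $|\dot v_{r,i}|\le\bar v_i\ell\|v-u\|/\lambda$. This gives (9).

## C Proof of Theorem 4.1

(a) The selected cells form a run, because $\xi((k+1)h)$ lies in both $c_{k+1}$ and $c_k+hu_k$. Put $k(t)=\lfloor t/h+1/2\rfloor$. We show by induction on $\alpha$ that if the run satisfies $\alpha$ at step $k(t)$, then $\xi$ satisfies $\alpha_\lambda$ at time $t$.

For an atom $A$, take $a\in c_{k(t)}\cap A_{\lambda+\delta}$. Then
$$\|\xi(t)-a\|\le\|\xi(t)-\xi(k(t)h)\|+\|\eta\|\le\delta,$$
so $\xi(t)\in A_\lambda$. The cases $\wedge$ and $\vee$ are immediate, and $\Box$ follows because $k(\cdot)$ is nondecreasing. For $\mathsf U$, let $j\ge k(t)$ be a witnessing step. The first time $s\ge t$ with $k(s)=j$ is then a witnessing time, since $k(\cdot)$ maps $[t,s)$ into $[k(t),j)$. Taking $t=0$ proves (a).

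(b) At every time, $\xi(t)\in A_\lambda$ implies $x(t)\in A$. Each of the four connectives preserves implications that hold at every time. ∎

## D Proof of Theorem 5.1

**Lemma D.1.** *Let $y$ be absolutely continuous on $[0,t_1]$ with $y(0)\ge0$. If $\dot y\ge-\kappa y^+$ for a constant $\kappa\ge0$, then $y(t)\ge y(0)\exp(-\kappa t)$.*

**Proof.** Where $y<0$ we have $\dot y\ge0$. So $(-y)^+$ is nonincreasing, and it stays at its initial value $0$. Thus $y=y^+$, and $y(t)\exp(\kappa t)$ is nondecreasing. ∎

Fix $t_1<T$. We apply the lemma on $[0,t_1]$ to the $2n+1$ *margins* $\rho_i\pm e_i$ and $\lambda-\|z\|$. They are absolutely continuous by Appendix B, and initially nonnegative.

**Velocity margins.** Fix $i$ and $s=\pm1$, and put $y=\rho_i-se_i$. Then $e_i/\rho_i=s(1-y/\rho_i)$. Since $\rho_i\ge q_i$, (7) and (11) give
$$s\tau_i\le-\bar\tau_i(\sigma-\ell y^+/q_i).$$
Let $\kappa$ be the maximum of $N_{ii}\bar\tau_i\ell/q_i$ on $[0,t_1]$. Using $N_{ii}>0$ and (3),
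$$s(N\tau)_i\ \le\ N_{ii}\,s\tau_i+\sum_{j\ne i}|N_{ij}|\bar\tau_j\ \le\ -\underline m\bar\tau_i+\kappa y^+ .$$
Therefore, by (8b),
$$\begin{aligned}
\dot y&=\dot\rho_i-sf_i+s\dot v_{r,i}-s(N\tau)_i\\
&\ge-\mu_i(p_i-q_i)-F_i-\bar a_{r,i}+\underline m\bar\tau_i-\kappa y^+\ \ge\ -\kappa y^+ .
\end{aligned}$$
The lemma gives $|e|\preceq\rho\preceq p$.

**Position margin.** Put $y=\lambda-\|z\|$. Where $z=0$, the function $y$ is at its maximum, so $\dot y=0$ whenever the derivative exists. Elsewhere let $\theta=z/\|z\|$. Since $\dot z=v_r+e-u$, relations (6), (11) and (8a) give
$$\begin{aligned}
\dot y&=\Psi(1-y/\lambda)\,\theta^\top D\theta-\theta^\top(e-u)\\
&\ge(\sigma-\ell y^+/\lambda)\,\theta^\top D\theta-(p+\bar u)^\top|\theta|\ \ge\ -\kappa_0y^+ .
\end{aligned}$$
The lemma gives (10). The assertion about $\phi$ follows from Theorem 4.1. ∎

## E Proof of Corollary 5.2

The closed-loop vector field is continuous in the state, measurable in time and locally bounded. By Carathéodory's theorem, solutions exist locally, and a solution that is bounded on a finite interval can be continued.

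Given a maximal solution, let $[0,T)$ be the largest interval on which it exists and all $2n+1$ margins are positive. On this interval, $x\in X$ and $|v|\preceq|v_r|+|e|\prec\bar w$. So (9) and the estimates of Appendix D apply.

Suppose that $T<\infty$. Then the state is bounded on $[0,T)$, so the solution continues past $T$. Lemma D.1 on $[0,T]$ shows that every margin is still positive at $T$, and hence slightly beyond it. This contradicts the choice of $T$. ∎

## F Proof of Proposition 5.3

Let $p'_i=\min(p_i,\bar v_i)$. There is a unit vector $\theta$ with $(\bar u+p')^\top|\theta|>\sigma\theta^\top D\theta$. If $p'=p$, this is the failure of (8a). Otherwise $p'_i=\bar v_i$ for some $i$, and the $i$th coordinate vector works. Choose $c\in(0,1)$ with
$$\gamma:=(\bar u+cp')^\top|\theta|-\sigma\theta^\top D\theta>0 .$$

Put $S=\operatorname{diag}(\operatorname{sign}\theta_i)$. For $0<r<\lambda$, take
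$$u=-S\bar u,\qquad z(0)=r\theta,\qquad e(0)=cSp'.$$
This initial state is admissible, and $\theta^\top\dot z(0)\ge\gamma$. Moreover,
$$|v_i(0)|\le\big|cp'_i-\Psi(r/\lambda)\bar v_i|\theta_i|\big|\le\max(cp'_i,\ \bar v_i-cp'_i)<\bar v_i ,$$
with a gap that does not depend on $r$.

On the compact set where $\|x-\xi(0)\|\le\lambda+1$ and $|v|\preceq\bar v$, one constant $K$ bounds $\|\dot v\|$ for all torques within the limits. Hence there is $t_1>0$, independent of $r$ and of the torque, such that $Kt_1\le\gamma$ and the state remains in this set on $[0,t_1]$. Then
$$\|z(t_1)\|\ \ge\ \theta^\top z(t_1)\ \ge\ r+\gamma t_1-\tfrac12Kt_1^2\ \ge\ r+\tfrac12\gamma t_1 .$$
The last expression exceeds $\lambda$ when $r$ is close enough to $\lambda$. ∎
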